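# Correspondenceless matching of dense homoriented 2D scans: global convergence in convex maps and exact local recovery in polygonal maps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns correcting a robot's location estimate, when its orientation is known, by matching a panoramic 2D range scan against scans simulated in a map. Filotheou stated that an update built on the first Fourier term of the range differences converges uniformly asymptotically. We show that this update can be unstable even in a square room. We replace it with another correspondenceless update that also takes one map-scan per iteration.

For sufficiently dense, disturbance-free scans, the new update converges geometrically from every start in a convex map, and terminates exactly in a convex polygon. In an arbitrary polygonal map it is exact after one step from an explicit neighbourhood. In the same settings, disturbances with a known bound $W$ never increase the error. For dense enough scans and small enough $W$, a closing step reduces the error to $(2/\sqrt3+\varepsilon)W$. No method achieves a constant below $2/\sqrt3$ in all convex maps.

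**Keywords:** robot localisation, scan–to–map-scan matching, set-membership estimation

## 1. Introduction

Probabilistic localisation often leaves a robot with an error too large for docking or for industrial work. One remedy compares the scan of its LIDAR with a *map-scan*, which is a scan simulated in the map from the estimated pose.

Vasiljević et al. [2] correct the location using the first Fourier term of the difference of the two scans. Filotheou [1] extends this update to all orientations, names it ICTE, and states two theorems about it. The first asserts uniform asymptotic convergence when disturbances are absent. The second asserts ultimate boundedness when they are present. No rate or explicit bound is given. Moreover, the first statement is false: Section 4 exhibits a square room in which the true location is unstable for every number of rays $N\ge720$.

A stronger theorem therefore needs a different update. Ours rests on an inequality which each pair of adjacent rays imposes on the location error. In a convex map it holds for all pairs but one, however large the error is. Under conditions on the spacing of the rays, we prove the following.

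- **Convex maps, no disturbances.** Convergence is global and geometric. The number of rays needed depends only on the aspect ratio of the map. For still denser scans, the eventual contraction factor is $O(1/N)$. In convex polygons the iteration terminates at the true location.
- **Polygonal maps, no disturbances.** Holes and occlusions are allowed. One step is exact within an explicit radius, which does not shrink to zero as $N$ grows. From any start with a clear line of sight to the true location, and for $N$ large enough, restarts find that location up to ambiguity between identical scans.
- **Bounded disturbances.** The error never increases, from any start in a convex map and within the above radius in a polygonal one. For small disturbances we obtain the optimal worst-case constant $2/\sqrt3$, up to $\varepsilon$.

Apart from the restart result, these guarantees tolerate a bounded number of arbitrarily wrong rays.

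Section 2 sets out the problem and earlier work. Section 3 gives the method, its theorems and their proofs. Section 4 compares it with ICTE and lists its limitations. Section 5 concludes.

## 2. The problem & existing solutions

### 2.1 Problem and objective

**Problem 1.** We are given a map $M$, a panoramic scan captured at an unknown location $l$ with known orientation, and an estimate $\hat l[0]\in M$. Using map-scans, produce estimates $\hat l[k]$ whose errors $e[k]=l-\hat l[k]$ decrease in Euclidean norm $|\cdot|$ and end as small as the disturbances permit.

### 2.2 Definitions

**Definition 1 (Scans).** The map is a compact set $M\subset\mathbb R^2$ of free points, of diameter $D$, with $l$ in its interior. The range from $x\in M$ in the unit direction $\omega$ is
$$\rho(x,\omega)=\max\{t\ge0:[x,x+t\omega]\subset M\}.$$
The rays $\omega_0,\dots,\omega_{N-1}$ go counterclockwise around the circle. The angles between consecutive rays lie in $[\gamma/2,\gamma]$, where $\gamma\le\pi/2$. For an equiangular sensor we take $\gamma=2\pi/N$. *Sector* $n$ is the closed arc of bearings between rays $n$ and $n+1$, with indices modulo $N$. At an estimate $\hat l$, put
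$$d_n=\rho(l,\omega_n),\qquad v_n=\rho(\hat l,\omega_n),\qquad \Delta_n=v_n-d_n.$$
The estimate is *admissible* if the segment $[\hat l,l]$ lies in the interior of $M$.

**Definition 2 (Disturbances and faults).** The method receives readings $\tilde d_n,\tilde v_n$ and knows bounds $W_r,W_v\ge0$. Put $W=W_r+W_v$. Ray $n$ is *sound* if $|\tilde d_n-d_n|\le W_r$ and $|\tilde v_n-v_n|\le W_v$. At each iteration at most $f$ rays are unsound. A sector is sound if both of its rays are, so at most $2f$ sectors are unsound.

**Definition 3 (Convex maps).** If $M$ is convex, $w$ is its minimal width and $h$ is the distance from $l$ to $\partial M$.

**Definition 4 (Polygonal maps).** The map is polygonal if it is a region bounded by finitely many disjoint simple polygons, whose edges we call walls. Choose $m$ *critical bearings* that cut the circle into open arcs, on each of which the rays from $l$ end in the relative interior of a single wall. The bearings of the vertices always suffice.

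Let $h$ be the least distance from $l$ to the lines of these walls. For a unit vector $\xi$, sum the lengths of the arcs whose wall has an outer normal $\nu$ with $\nu\cdot\xi>0$. Let $\chi$ be the minimum of this sum over $\xi$.

In both cases put $L=D/h$. The disc of radius $h$ about $l$ lies in $M$. For a convex polygon the two definitions of $h$ agree.

**Remark 1.** In a polygonal map $\chi\ge2/L$. Indeed, a non-critical direction $\omega$ has $\nu\cdot\omega\ge1/L$, so $\nu\cdot\xi>0$ whenever $|\omega-\xi|<1/L$.

### 2.3 State-of-the-art approaches

In the present notation, the ICTE update of [1] is
$$\hat l[k+1]=\hat l[k]+\frac1N\sum_n\Delta_n\omega_n. \tag{1}$$
Later work [3, 4] also estimates the orientation. To our knowledge it retains this location update and relies on [1] for its convergence.

Several local methods use related geometry. PLICP [5] matches points to segments of a reference scan. Polar scan matching [6] compares rays of equal bearing. Range-flow methods [7] linearise the range with respect to the motion. Our chord inequality is a one-sided counterpart of the range-flow equation which, in convex maps, remains valid for arbitrarily large displacements.

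Other methods come with guarantees of a different kind. PASTA [8] aligns moments and bounds its error in terms of the overlap of the scans. PESTO [9] assumes that the correspondences it selects are approximately correct, and its bound includes the effect of angular sampling. Rubix [10] globally minimises a planar matching cost, and its guarantees concern that cost.

Global localisation can also be solved by searching the whole map, either from a complete visibility polygon [11] or on a voxel grid with outliers allowed [12]. Our subject is instead the convergence of an iteration driven by finite map-scans.

We borrow three standard ideas. Allowing a fixed number of violated constraints is the relaxed intersection of robust set-membership estimation [13]. Returning the centre of a feasible set is classical in that field [14]; see [15] for recent set-membership work on ranges to anchors. Decreasing the error by projecting onto a convex set that contains the solution is the relaxation method [16].

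## 3. The proposed method

Consider sector $n$, with trial ranges $d'_j>0$ and $v'_j$ for $j\in\{n,n+1\}$. Let $q'$ be the vector with $q'\cdot\omega_j=1/d'_j$ for both $j$. It is normal to the chord joining the two endpoints $d'_j\omega_j$. The *chord inequality* for a candidate error $z\in\mathbb R^2$ is
$$q'\cdot z\ \ge\ \min_{j\in\{n,n+1\}}\frac{v'_j-d'_j}{d'_j}. \tag{2}$$
The sector *accepts* $z$ if (2) holds for some trial ranges with $|d'_j-\tilde d_j|\le W_r$ and $|v'_j-\tilde v_j|\le W_v$. Otherwise it *rejects* $z$. By convention, a sector with a reading $\tilde d_j\le W_r$ accepts every $z$.

Fix an integer $b\ge1$, and let $E$ be the set of points rejected by at most $b$ sectors. The *control vector* $u$ is the point of least norm in the closed convex hull of $E$, or $0$ if $E$ is empty. The update is
$$\hat l[k+1]=\Pi_M\big(\hat l[k]+u[k]\big), \tag{3}$$
where $\Pi_M$ returns a nearest point of $M$.

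We work in two settings.

- **Case C.** The map is convex, $b\ge2f+1$, and $\hat l[0]\in M$ is arbitrary.
- **Case P.** The map is polygonal, $b>2f+2m$, $b\gamma\le\pi$, and
$$|e[0]|\le r:=\frac{\gamma h\,(b-2f-2m)}{7m}.$$

In Case P we have $r<h$.

### 3.1 Without disturbances

**Theorem 1.** *Let $W=0$.*

*(a) In Case C, suppose that*
$$\gamma\le\frac{w}{4(2b+1)D}. \tag{4}$$
*Then for all $k$,*
$$|e[k+1]|^2\le\Big(1-\frac1{16L^2}\Big)|e[k]|^2. \tag{5}$$
*If also $80(b+1)L\gamma\le1$ and $|e[k]|<h$, then*
$$|e[k+1]|\le100\pi L^2\Big(2\gamma+\frac{7|e[k]|}{h}\Big)|e[k]|. \tag{6}$$

*(b) In Case P, if $2b\gamma<\chi$, then $\hat l[1]=l$. If $b$ is the largest integer with $2b\gamma<\chi$ and $f$ is fixed, then $r\to\chi h/(14m)$ as $\gamma\to0$.*

*(c) Let $M$ be polygonal, $f=0$, and $\hat l[0]$ any admissible estimate. Let $\gamma$ be sufficiently small, depending on $M$, $l$ and $\hat l[0]$, and let $b$ be the largest integer with $2b\gamma<\chi$. Then one step of (3) reaches $l$ from at least one of the $N$ points $\hat l[0]+\Delta_n\omega_n$. Hence at most $2N+1$ map-scans produce a list that contains $l$, and all of whose members have the same scan as $l$.*

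**Corollary 1.** *Let $M$ be a convex polygon with $m$ vertices. Suppose that $W=0$, $b>2f+2m$ and (4) holds. Then (3) reaches $l$ from every start within $1+\lceil32L^2\ln(D/r)\rceil$ iterations. For a square with $f=0$ and $b=9$, this applies to every true location and every equiangular sensor with $N\ge720$.*

The proofs are in Section 3.3, except for that of (6), which follows Lemma 5 in Section 3.4.

### 3.2 With disturbances

For $0<\varepsilon\le1/10$ we define a *closing step*. Let $\tilde g_n$ satisfy $\tilde g_n\cdot\omega_n=1$ and $\tilde g_n\cdot\omega_{n+1}=\tilde d_n/\tilde d_{n+1}$. Let $F$ consist of the points $z$ with $|z|\le7W$ for which
$$|\tilde g_n\cdot z-(\tilde v_n-\tilde d_n)|\le(1+14\varepsilon)W \tag{7}$$
fails for at most $b$ indices $n$. An undefined $\tilde g_n$ counts as a failure. The closing step adds to the estimate the centre of the smallest disc containing $F$.

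**Theorem 2.** *Parts (a)–(c) assume Case C or Case P.*

*(a) For every $W\ge0$ and every $k$,*
$$|e[k+1]|^2\le|e[k]|^2-|u[k]|^2. \tag{8}$$

*(b) Let $0<\varepsilon\le1/10$ and suppose that*
$$8(b+1)L\gamma\le\varepsilon,\qquad 10LW\le\varepsilon\gamma h. \tag{9}$$
*Then*
$$|e[k]|\le\begin{cases}\max\{7W,\ \exp(-k/(32L^2))\,|e[0]|\}&\text{in Case C,}\\[2pt] 8^{-k}|e[0]|+3W&\text{in Case P.}\end{cases}$$

*(c) Assume (9) and $b\ge2f+3m$, where in Case C we put $m=4\pi L/\varepsilon$. Applied at any estimate with $|e|\le7W$, the closing step leaves an error of at most*
$$\frac2{\sqrt3}(1+20\varepsilon)W.$$

*(d) Let $M$ be the unit disc and $W_v=f=0$. For every set of rays, every localisation method has worst-case error at least $(2/\sqrt3-o(1))W$ as $W\to0$, even among locations within $2W$ of the centre.*

The proof is in Section 3.4.

### 3.3 Proofs when disturbances are absent

Place the origin at $l$, so that the estimate is $-e$. Write $p_n=d_n\omega_n$. For $j\in\{n,n+1\}$, define from the *true* ranges
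$$q_n\cdot p_j=1,\qquad g_{n,j}=d_jq_n,\qquad \mu_n=\min_j\Delta_j/d_j.$$
Thus $g_{n,j}\cdot\omega_j=1$. A sound sector with $q_n\cdot z\ge\mu_n$ accepts $z$, and when $W=0$ the converse holds too. An arc of bearings of length $A$ contains at least $A/\gamma-2$ whole sectors.

We record two facts for convex $M$. First, the $p_n$ form a convex polygon containing the disc of radius $h\cos(\gamma/2)$ about the origin. Therefore
$$|q_n|\le2/h,\qquad|g_{n,j}|\le2L. \tag{10}$$

Second, the polar body $M^\circ=\{\sigma:\sigma\cdot y\le1\ \text{for all }y\in M\}$ lies in the disc of radius $1/h$. Each $y\in\partial M$ has a *supporting vector*, meaning $\sigma\in M^\circ$ with $\sigma\cdot y=1$.

Fix any direction, with real range $d$, virtual range $v$ and $\Delta=v-d$. Let $\sigma$ support the real endpoint $p$, and let $\sigma'$ support the virtual endpoint $y=-e+(v/d)p$. The inequalities $\sigma\cdot y\le1$ and $\sigma'\cdot p\le1$ give
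$$\sigma'\cdot e\le\Delta/d\le\sigma\cdot e,\qquad\text{and hence}\qquad|\Delta|\le L|e|. \tag{11}$$

Lemmas 1–4 hold for every $W$.

**Lemma 1.** *If $M$ is convex, then $q_n\cdot e\ge\mu_n$ for all sectors but at most one.*

*Proof.* Write $-e=sp_n+tp_{n+1}$ and $\lambda=1+\mu_n\ge0$. The points $-e+\lambda p_n$ and $-e+\lambda p_{n+1}$ lie on the two virtual rays, hence in $M$. Failure of the inequality means $s+t+\lambda>1$.

If it fails and $t\le0$, then $M$ contains the convex combination
$$\frac{(-e+\lambda p_n)-t\,p_{n+1}}{1-t}=\frac{s+\lambda}{1-t}\,p_n.$$
The coefficient exceeds $1$, contradicting the definition of $d_n$. So $t>0$, and symmetrically $s>0$. Thus $-e$ points into the interior of the sector, which happens for at most one sector. ∎

**Lemma 2.** *If $M$ is convex and $e\ne0$, then $\Delta/d\ge|e|/(2D)$ on a closed arc of bearings of length at least $w/(2D)$.*

*Proof.* Let $e$ point along the first axis. Let $y=(y_1,H)\in M$ have maximal second coordinate. Take a bearing $\phi\in[0,H/(2D)]$, with real range $d$ and endpoint $p$.

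Put $\theta=d\sin\phi/H$, so that $\theta\le d/(2D)\le1/2$. Then $p-\theta y=(a,0)$ for some $a$. Since $p$ and $\theta y$ lie in $M$, we have $a\le D$. Since $y$ and $-e$ lie in $M$, we have $y_1+|e|\le D$. As $\phi\le1/2$,
$$a-\theta|e|=d\cos\phi-\theta(y_1+|e|)\ge d(\cos\phi-\tfrac12)>0.$$
Hence $s=\theta|e|/a$ lies in $[0,1]$. Substituting $e=(|e|/a)(p-\theta y)$ gives
$$-e+\Big(1+\frac{(1-\theta)|e|}{a}\Big)p=(1-s)p+sy\in M.$$
Therefore $\Delta/d\ge(1-\theta)|e|/a\ge|e|/(2D)$.

The same argument works below the axis, with a depth $H'$ in place of $H$. Finally, $H+H'\ge w$. ∎

Call sector $n$ *$\delta$-regular* if, for both $j$,
$$|g_{n,j}|\le2L\qquad\text{and}\qquad|g_{n,j}\cdot e-\Delta_j|\le\delta|e|.$$

**Lemma 3.** *Let $|e|<h$ and $\kappa=2+7|e|/(\gamma h)$.*

*(i) In a polygonal map, all but at most $m\kappa$ sectors contain no critical bearing and are $0$-regular.*

*(ii) In a convex map, for every $\delta>0$, all but at most $4\pi L\kappa/\delta$ sectors are $\delta$-regular.*

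*Proof.* Let $|y|<h$. A point $y+s\omega$ with $s\ge0$ and norm at least $h$ has a positive component along $\omega$. Its perpendicular component is that of $y$. Its bearing therefore deviates from that of $\omega$ by at most $\arcsin(|y|/h)$, towards the side on which $y$ lies.

Put $\alpha=\arcsin(|e|/h)\le\pi|e|/(2h)$, and let $I_n$ be sector $n$ enlarged by $\alpha$ at both ends. Any bearing belongs to at most $2+4\alpha/\gamma\le\kappa$ of the $I_n$.

(i) Let $I$ be an arc of Definition 4. Write the line of its wall as $q\cdot x=1$, where $|q|\le1/h$. Suppose that $|y|<h$, that $\omega$ has bearing in $I$, and that so do all points of the half-line $y+s\omega$ of norm at least $h$.

This half-line crosses the line $q\cdot x=1$ at a point with bearing in $I$, hence on the wall. Before the crossing, each of its points lies in the disc of radius $h$, or has bearing in $I$ and $q\cdot x<1$. Such points lie in $M$. So the ray from $y$ ends on this wall, and
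$$\rho(y,\omega)=\rho(0,\omega)(1-q\cdot y). \tag{12}$$

At most $m\kappa$ of the $I_n$ contain a critical bearing. For each other sector, $q_n=q$ and (12) applies to both rays with $y=-e$. This gives $0$-regularity.

(ii) Let $A_n$ be the arc of $\partial M^\circ$ whose points have an outer normal with bearing in $I_n$, and let $\ell_n$ be its length. All but countably many points of $\partial M^\circ$ have a unique normal direction. The perimeter of $M^\circ$ is at most $2\pi/h$. Hence
$$\sum_n\ell_n\le2\pi\kappa/h.$$
A supporting vector at $y\in\partial M$ has $y$ as an outer normal. So $A_n$ contains the supporting vectors at the real and virtual endpoints of both rays of the sector.

Let $\sigma_n,\sigma_{n+1}$ support $p_n,p_{n+1}$, and let $\perp$ denote a counterclockwise quarter turn. Taking inner products with $p_n$ and $p_{n+1}$ shows that
$$q_n-\sigma_n=s\,\omega_n^\perp,\qquad \sigma_{n+1}-q_n=t\,\omega_{n+1}^\perp,\qquad s,t\ge0.$$
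Since $\gamma\le\pi/2$, it follows that $|q_n-\sigma_n|\le|\sigma_{n+1}-\sigma_n|\le\ell_n$. Thus $q_n$ is within $2\ell_n$ of every point of $A_n$. By (11),
$$|g_{n,j}\cdot e-\Delta_j|\le2D\ell_n|e|.$$
The numbers $2D\ell_n$ sum to at most $4\pi L\kappa$, so at most $4\pi L\kappa/\delta$ of them exceed $\delta$. Together with (10), this proves (ii). ∎

**Lemma 4.** *In Cases C and P, at every iteration $e\in E$ and (8) holds.*

*Proof.* In Case C, Lemma 1 shows that at most $2f+1\le b$ sectors reject $e$. In Case P, suppose inductively that $|e|\le r$. A sound $0$-regular sector has $q_n\cdot e=\mu_n$ and accepts $e$. By Lemma 3(i), at most $2f+m\kappa\le b$ sectors reject it.

So $e\in E$ in both cases. Minimality of $u$ gives $u\cdot(e-u)\ge0$, whence
$$|e-u|^2\le|e|^2-|u|^2.$$
In Case C, $\Pi_M$ does not increase the distance to $l$. In Case P, $|e-u|\le r<h$, so the new point already lies in $M$ and the induction continues. ∎

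**Proof of (5).** Let $e\ne0$. By (4), the arc of Lemma 2 contains at least $4b$ sectors. By Carathéodory's theorem, any $z$ in the convex hull of $E$ is a convex combination of three points of $E$. At most $3b+2f<4b$ sectors are unsound or reject one of these points.

Hence some sound sector in the arc accepts all three, and
$$q_n\cdot z\ge\mu_n\ge\frac{|e|}{2D}.$$
By (10), $|z|\ge|e|/(4L)$. This bound passes to the closure, so $|u|\ge|e|/(4L)$. Now apply (8). ∎

**Proof of Theorem 1(b).** We show that $E=\{e\}$. Suppose $z\in E$ and $z\ne e$. At least $\chi/\gamma>2b$ sectors meet an arc whose wall has $\nu\cdot(e-z)>0$. At most $b$ sectors are unsound or are exceptions in Lemma 3(i), and at most $b$ reject $z$.

A remaining sector lies within one such arc, so $q_n\cdot(e-z)>0$. It also accepts $z$, so $q_n\cdot z\ge\mu_n=q_n\cdot e$. This is a contradiction. Thus $u=e$.

For the largest permitted $b$ we have $b\gamma\to\chi/2$, which gives the limit of $r$. ∎

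**Proof of Theorem 1(c).** Assume $e=e[0]\ne0$, and measure bearings from $e$. Let $\psi$ be half the length of the shortest arc of Definition 4. One of $(0,\psi)$ and $(-\psi,0)$ lies within a single arc. By symmetry, suppose it is the first.

Choose a ray $n$ with bearing $\phi\in(0,\gamma]$, and put $y=-e+|e|\omega_n$. Then $|y|\le D\gamma$. For small $\gamma$ we have $|y|<h$, and admissibility gives $[-e,y]\subset M$. Hence
$$v_n=|e|+\rho(y,\omega_n).$$

Now $y\cdot\omega_n^\perp=|e|\sin\phi>0$. By the first paragraph of the proof of Lemma 3, the points of the half-line $y+s\omega_n$ of norm at least $h$ have bearings in $[\phi,\phi+\arcsin(|y|/h)]$. For small $\gamma$ this interval lies in $(0,\psi)$. So (12) applies, and
$$-e+\Delta_n\omega_n=y-d_n(q\cdot y)\,\omega_n.$$
This point has norm at most $(1+L)D\gamma$. By (b), this is less than $r$ for small $\gamma$, and one step then reaches $l$.

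To form the list, take one step from each of the $N$ points that lies in $M$. Keep the results whose map-scan equals the real scan. ∎

**Proof of Corollary 1.** For a unit vector $\xi$, apply Lemma 2 to a small positive multiple of $\xi$. By (11), the walls seen on the resulting arc have $\nu\cdot\xi>0$. Hence $\chi\ge w/(2D)>2b\gamma$.

By (5), the error is at most $r$ after $\lceil32L^2\ln(D/r)\rceil$ iterations. Theorem 1(b) then applies. For the square, (4) holds because $2\pi/720<1/(76\sqrt2)$. ∎

### 3.4 Proofs when disturbances are present

Theorem 2(a) is contained in Lemma 4. For (b) and (c), assume (9) and put
$$\eta=\frac{10W}{\gamma h}\le\frac{\varepsilon}{L},\qquad T=\frac{\varepsilon}{L\gamma}\ge8(b+1).$$
A sector is *near* a unit vector $\xi$ if it lies within angle $\varepsilon/(2L)$ of $\xi$. At least $T-2$ sectors are near $\xi$. For any of them with $|g_{n,j}|\le2L$,
$$g_{n,j}\cdot\xi=1+g_{n,j}\cdot(\xi-\omega_j)\ge1-\varepsilon. \tag{13}$$

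Next consider a sound sector with $|g_{n,j}|\le2L$ for both $j$. By (9), $L\gamma\le1/160$ and $W\le h/100$. In particular, its real readings exceed $W_r$, so it does not accept by convention.

Take any permitted trial ranges and put $g'=d'_jq'$. Let $i$ be the index of the sector's other ray. Then $d_j/d_i=g_{n,j}\cdot\omega_i\le1+2L\gamma\le1.1$. Also $g'-g_{n,j}$ is orthogonal to $\omega_j$, and the trial real ranges are within $2W$ of the true ones. Therefore
$$|g'-g_{n,j}|\le\frac{|d'_j/d'_i-d_j/d_i|}{\sin(\gamma/2)}\le\frac{2W(1+1.1)}{(0.98h)(0.49\gamma)}\le\eta. \tag{14}$$
Moreover $v'_j-d'_j\ge\Delta_j-2W$. So if this sector accepts $z$, then for one of the two $j$,
$$g_{n,j}\cdot z\ge\Delta_j-2W-\eta|z|. \tag{15}$$

**Lemma 5.** *Assume Case C or P, and (9). If at most $T/2$ sectors fail to be $\delta$-regular at iteration $k$, then*
$$(1-2\varepsilon)|e[k+1]|\le(\delta+\eta)|e[k]|+2W.$$

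*Proof.* Let $z\in E$ with $z\ne e$. Since $T-2>T/2+2b$, some sector near $(e-z)/|e-z|$ is sound, is $\delta$-regular and accepts $z$. By (13) and (15),
$$(1-\varepsilon)|e-z|\le g_{n,j}\cdot(e-z)\le\delta|e|+2W+\eta|z|.$$
Using $|z|\le|e|+|e-z|$ and $\eta\le\varepsilon$, we obtain
$$(1-2\varepsilon)|e-z|\le(\delta+\eta)|e|+2W.$$
This defines a closed disc containing $E$, and hence $u$. As in Lemma 4, $|e[k+1]|\le|e-u|$. ∎

**Proof of (6).** Take $W=0$, $\varepsilon=1/10$ and $\delta=80\pi L^2(2\gamma+7|e|/h)$. The bound in Lemma 3(ii) then equals $T/2$, and Lemma 5 gives (6). ∎

**Proof of Theorem 2(b).** In Case P, at most $b\le T/2$ sectors fail to be $0$-regular. Lemma 5 gives $|e[k+1]|\le|e[k]|/8+5W/2$, and the claim follows by iteration.

In Case C, we first bound $E$. Let $0\ne z\in E$. Some sound sector near $-z/|z|$ accepts $z$. By (11), (13) and (15), $(1-2\varepsilon)|z|\le L|e|+2W$. Thus
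$$\eta|z|\le(|e|+2W)/8\qquad\text{for all }z\in E. \tag{16}$$

Now suppose $|e|>7W$, and let $j$ be a ray of a sector near $e/|e|$. The point $y=-e+|e|\omega_j$ has norm at most $\varepsilon|e|/(2L)<h$, so it lies in $M$. Applying (11) to the estimate $y$ gives
$$\Delta_j=|e|+\rho(y,\omega_j)-d_j\ge|e|-L|y|\ge0.95|e|.$$

Given any three points of $E$, one of these sectors is sound and accepts all three, because $T-2>4b$. By (15) and (16), each of the three points $z$ satisfies, for some $j$,
$$d_j\,q_n\cdot z\ge0.825|e|-2.25W\ge|e|/2.$$
So $q_n\cdot z\ge|e|/(2D)$ on their convex hull. As in the proof of (5), $|u|\ge|e|/(4L)$.

Hence (5) holds whenever $|e|>7W$. By (8) the error never increases, which completes the proof. ∎

**Proof of Theorem 2(c).** Since $|e|\le7W$, condition (9) gives $\kappa\le2.49$. By Lemma 3, all but at most $2f+3m\le b$ sectors are sound and $\varepsilon$-regular. Call these sectors good.

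For a good sector, (14) gives $|\tilde g_n-g_{n,n}|\le\eta\le\varepsilon$. Therefore
$$|\tilde g_n\cdot e-(\tilde v_n-\tilde d_n)|\le2\varepsilon|e|+W\le(1+14\varepsilon)W,$$
and $e\in F$.

Let $z,z'$ be distinct points of $F$. Since $T-2>3b$, some good sector near $(z-z')/|z-z'|$ satisfies (7) at both points. By (13),
$$(1-2\varepsilon)|z-z'|\le\tilde g_n\cdot(z-z')\le2(1+14\varepsilon)W.$$
So $F$ has diameter at most $2(1+20\varepsilon)W$.

Jung's theorem [17] states that a planar set of diameter $s$ lies in a disc of radius $s/\sqrt3$. Since $e\in F$, the claim follows. ∎

**Proof of Theorem 2(d).** For small $W$, define $t\in(0,1)$ by $2W=\sqrt3\,t+t^2$. Let $x_1,x_2,x_3$ form an equilateral triangle on the circle of radius $t$ about the centre of the disc. Then
$$\rho(x_i,\omega)=-x_i\cdot\omega+\sqrt{1-t^2+(x_i\cdot\omega)^2}.$$
For each $\omega$, the three linear terms differ by at most $\sqrt3\,t$, and the square roots lie in $[1-t^2,1]$. The three ranges therefore lie in an interval of length $2W$.

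The scan formed by the midpoints of these intervals is a permitted reading at all three locations. Any answer is at distance at least $t$ from one of them. Finally, $t\le2W$ and $t/W\to2/\sqrt3$. ∎

### 3.5 The method as an algorithm

**Algorithm 1.** The inputs are $M$, the real scan, $\hat l$, $b$, $W_r$, $W_v$ and $k_{\max}$.

1. Capture a map-scan at $\hat l$.
2. Form $E$ from (2), and find the point $u$ of least norm in its closed convex hull.
3. Set $\hat l\leftarrow\Pi_M(\hat l+u)$.
4. Repeat steps 1–3 until $k_{\max}$ iterations are complete.
5. If Theorem 2(c) applies, capture one more map-scan and perform the closing step.

For fixed $j$, inequality (2) is easiest to satisfy at $v'_j=\tilde v_j-W_v$, and it is affine in the reciprocals of the two real ranges. Each sector therefore accepts a union of at most eight half-planes, or a single half-plane when $W=0$. Traversing the arrangement of their boundary lines computes $u$ in $O(N^2\log N)$ operations.

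### 3.6 Commentary

*A linear-time variant.* Let $M$ be convex, $W=f=0$ and $2L\gamma\le1$. Choose $n$ maximising $\mu_n/|q_n|$, and put
$$u=\mu_nq_n/|q_n|^2.$$
This takes $O(N)$ operations, has no parameters, and still satisfies (5).

To see this, let $e\ne0$. The arc of Lemma 2 has length at least $1/L\ge2\gamma$, so it contains a sector. The maximum is thus at least $|e|/(4L)$. The exceptional sector of Lemma 1 is never chosen: it contains the bearing of $-e$, so (11) gives $\Delta_j\le-(1-L\gamma)|e|<0$ there. Hence $u$ is the point of least norm in a half-plane containing $e$, and (8) and (5) follow.

*Very dense scans.* The second condition in (9) tightens as $\gamma$ decreases. A dense scan can, however, be thinned to a coarser spacing. This is why Definition 1 allows unequal gaps.

*Clutter.* For a non-convex environment one may take its convex hull as $M$, and count the real rays that end elsewhere as unsound. If there are few enough of them, the global results of Case C apply.

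## 4. Comparison and limitations

### 4.1 Comparison against ICTE

**Proposition 1.** *Let $M=[0,100]^2$ and $l=(1,1)$. Take $N\ge720$ equiangular rays, with any heading for which no real ray ends at a corner. Then $l$ is an unstable fixed point of (1), and remains so if the correction is multiplied by any positive gain. Moreover, there is $r_0>0$ such that arbitrarily small disturbances can drive any estimate within $r_0$ of $l$ out of that neighbourhood.*

*Proof.* For estimates within some distance $r_0$ of $l$, each virtual ray ends on the same wall as the real one. Let $\nu_n$ be the normal of that wall. Then $\Delta_n=\nu_n\cdot e/(\nu_n\cdot\omega_n)$. With gain $c>0$,
$$e[k+1]=(I-cJ)\,e[k],\qquad J=\frac1N\sum_n\frac{\omega_n\nu_n^\top}{\nu_n\cdot\omega_n},\qquad\operatorname{tr}J=1.$$

Let $\phi_n$ be the bearing of ray $n$, and put $\beta=\arctan(1/99)$. We have $2\pi J_{12}=\gamma\sum\cot\phi_n$, summed over the rays that hit a horizontal wall. Their bearings lie in $(-3\pi/4,-\beta)$ or in $(\pi/4,\pi/2+\beta)$.

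The positive terms come from two intervals of length $\pi/4$ on which the cotangent decreases from $1$ to $0$. Each interval contributes at most $\gamma+\ln\sqrt2$. The interval $(-\pi/2,-\beta)$ contributes at most
$$-\int_{\beta+\gamma}^{\pi/2}\cot\phi\,d\phi=\ln\sin(\beta+\gamma)<\ln0.0189<-3.968.$$
Hence $2\pi J_{12}<0.018+0.694-3.968<-\pi$, that is, $J_{12}<-1/2$. Reflection in the diagonal gives $J_{21}<-1/2$.

The trace condition gives $J_{11}J_{22}\le1/4$, so $\det J<0$. Thus $J$ has a negative eigenvalue, and $I-cJ$ has an eigenvalue greater than $1$. An arbitrarily small disturbance makes the corresponding component of the error nonzero. That component then grows geometrically until the estimate leaves the neighbourhood. ∎

The proof in [1] treats the two coordinates separately and concludes that the correction has a nonnegative inner product with $e$. Along the unstable eigenvector that product is negative. In the same room, and with the same sensor, Corollary 1 shows that (3) terminates at $l$ from every start.

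Even where ICTE is stable, its local rate is limited. In a polygonal map, if no real ray meets a vertex, then $\operatorname{tr}(I-J)=1$. The spectral radius of the iteration is therefore at least $1/2$. Under the hypotheses of Theorem 1(b), the new update is exact in one step.

### 4.2 Limitations

The results are theoretical, and no experiments are reported. The constants have not been optimised. Condition (4) is met by ordinary sensors in rooms of moderate aspect ratio, but (6) and Theorem 2(b, c) require much denser scans. Theorem 2(b, c) also requires small disturbances.

The orientation and the disturbance bounds must be known, and $b$ must lie in a range that depends on the map. The general update needs more arithmetic than (1). In general non-convex maps, a single run is guaranteed only locally. The restart result assumes exact readings.

## 5. Conclusions

The convergence theorem stated for ICTE fails in a square room. An update based on the chord inequality restores convergence and makes it quantitative, while still comparing only rays of equal index. For sufficiently dense, disturbance-free scans, it converges globally and geometrically in convex maps, and recovers the location exactly from nearby starts in polygonal maps. In both settings, disturbances within known bounds never increase the error. For dense scans and small disturbances, the closing step approaches the optimal worst-case bound $2W/\sqrt3$.
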